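# Worst-Case Rates and a Normality Threshold for Many Weighted Averages of Strongly Mixing Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies $L$ kernel weighted averages of bounded functions of longitudinal data. The $n$ curves are strongly mixing at rate $j^{-a}$, $a\ge1$, and the observation times and errors are i.i.d. and independent of the curves. Let $L=n^{(\kappa+o(1))(a/2)\log_2n}$ with $0<\kappa<1$, and let the effective sample size be $n^{\tau+o(1)}$. The worst-case uniform error is $n^{-\gamma+o(1)}$, with $\gamma=\min\{1-\sqrt\kappa,\frac12\sqrt{1-\kappa}\}$, whenever $\gamma<\tau/2$. For $2-\sqrt2\le\tau<1$ and nondegenerate variances, joint asymptotic normality over rectangles holds below the threshold $\kappa=\min\{(1-\tau/2)^2,1-\tau^2\}$ and can fail above it. No estimator has a worst-case exponent better than $\frac12\sqrt{1-\kappa}$. In dense designs a median of block averages attains this exponent, while the weighted averages attain it only for $\kappa\le9/25$.

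**Keywords:** longitudinal data, strong mixing, weighted averages, maximal inequality, minimax lower bound

## 1. Introduction

We ask how many kernel weighted averages of dependent longitudinal data can be controlled at once. Nonparametric covariance estimators are built from such averages, and simultaneous inference involves many of them.

Yao (2007) proved joint normality of a fixed number $L$ of averages for independent subjects. Soro, Hili & Diagana (2018) stated the corresponding result for subjects that are strongly mixing at a polynomial rate. Their normalization is $\sqrt{nN(N-1)h^2}$, where $N$ is the number of visits and $h$ the bandwidth.

Gaussian approximations for rapidly growing $L$ are known under independence and under absolute regularity (Chernozhukov, Chetverikov & Kato, 2017, 2019). Chang, Chen & Wu (2024) treat strong mixing with stretched exponential decay, and the preprint *The empirical process of strongly mixing data* (2026) gives maximal inequalities for geometric decay. For polynomial strong mixing, the Fuk–Nagaev inequality (Rio, 2017) and a union bound reach only a power of $n$. A similar trade-off between mixing rate and complexity appears in Andrews & Pollard (1994).

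In this paper, we find the exact worst-case error exponent when $\log L$ is of order $\log^2n$, for bounded functions and under the assumptions of Section 2. Two mechanisms compete:

- a short burst of extreme values, which gives the exponent $1-\sqrt\kappa$;
- a faint drift through the whole sample, which gives $\frac12\sqrt{1-\kappa}$ and affects every estimator.

Comparing these with the sampling error gives a normality threshold that depends on the design. For instance, with bounded $N$ and $h\asymp n^{-1/6}$, the critical number of averages is $n^{(2a/9+o(1))\log_2n}$. To our knowledge, these exponents and the transition between them are new.

Section 2 describes the model and the assumptions. Section 3 contains the results and their proofs.

## 2. Model and Assumptions

Let $(X_i)_{i\in\mathbb Z}$ be jointly measurable random curves on $[0,1]$. We observe times $T_{ir}$ and responses
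$$U_{ir}=X_i(T_{ir})+\epsilon_{ir},\qquad 1\le i\le n,\ 1\le r\le N.$$
Fix $(t_1,t_2)\in(0,1)^2$. For $1\le\ell\le L$ put
$$W_{i\ell}=\frac1{N(N-1)h^2}\sum_{r\ne r'}\psi_\ell(T_{ir},T_{ir'},U_{ir},U_{ir'})\,K\Big(\frac{t_1-T_{ir}}h,\frac{t_2-T_{ir'}}h\Big).$$
The vector of weighted averages is $\hat\Theta_n=n^{-1}\sum_{i=1}^nW_i$, and $\theta_n=\mathbb E\hat\Theta_n$.

For two σ-fields, $\alpha$ is the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over their events, and $\rho$ is their maximal correlation. Thus $\alpha\le\rho$. For a sequence, $\alpha(j)$ and $\rho(j)$ are the largest such coefficients between past and future at lag $j$. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, and $\lg=\log_2$. Set
$$p=\min\{1,N(N-1)h^2\},\qquad Q=n^{(a/2)\lg n},\qquad \gamma(\kappa)=\min\Big\{1-\sqrt\kappa,\ \tfrac12\sqrt{1-\kappa}\Big\}.$$
Every fixed power of $n$ is $Q^{o(1)}$.

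**(A1)** $(X_i)$ is strictly stationary and $\alpha(j)\le Aj^{-a}$ for all $j\ge1$, where $A>0$ and $a\ge1$.

**(A2)** The pairs $(T_{ir},\epsilon_{ir})$ are i.i.d. and independent of $X=(X_i)$. The times have a density bounded by a constant $f^*\ge1$.

**(A3)** $K$ is bounded, vanishes outside $[-1,1]^2$ and has integral one. The $\psi_\ell$ are measurable and $|\psi_\ell|\le1$.

**(A4)** $N\ge2$, $h\to0$ and $np=n^{\tau+o(1)}$, where $0<\tau\le1$.

**(A5)** $L=Q^{\kappa+o(1)}$, where $0<\kappa<1$.

The law of the data, the $\psi_\ell$, $N$, $h$ and $L$ may depend on $n$. The kernel and the constants are fixed.

**Comments on the assumptions.** The mixing condition (H6) of Soro et al. (2018) implies the bound in (A1) for some $a>2$. Conversely, (A1) with $a>2$ implies (H6). We treat bounded $\psi_\ell$ and no derivatives, and we do not use the theorems of that paper.

The quantity $np$ is the effective sample size. We call the design dense when $\tau=1$; see Zhang & Wang (2016) for the sparse and dense regimes. Our examples change with $n$ and use oscillating $\psi_\ell$, so particular smooth families may behave better.

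We use one standard fact (Bradley, 2005, Theorem 5.1). When independent sequences are joined into one, its $\alpha(j)$ is at most the sum of theirs, and its $\rho(j)$ is the maximum of theirs. In particular, $(W_i)$ satisfies the mixing bound in (A1).

## 3. Main Results: Uniform Rates and Joint Normality of Kernel Averages

We first prove a maximal inequality and construct a sequence that matches it. The three theorems follow from these two results.

### 3.1 Maximal Deviation of Strongly Mixing Sums

The method is to count the coordinates whose partial sums are large. The first lemma is a case of the Hilbert space covariance inequality of Dehling & Philipp (1982).

**Lemma 1** *Let $B,B'$ be random subsets of $\{1,\dots,L\}$ of size at most $M$, whose σ-fields have strong mixing coefficient at most $\alpha$. Then*
$$\mathbb E|B\cap B'|\le\sum_\ell\mathbb P(\ell\in B)\mathbb P(\ell\in B')+8\alpha M.$$

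**Proof.** The matrix $\mathbb P(B=b,B'=b')-\mathbb P(B=b)\mathbb P(B'=b')$ defines a bilinear form bounded by $4\alpha$ on sign vectors. Also, $|b\cap b'|$ is the inner product of two vectors of Euclidean norm at most $\sqrt M$. Apply Grothendieck's inequality, whose real constant is less than 2. □

In the next two lemmas, $k\ge4$ and $\mathcal G_1,\dots,\mathcal G_k$ are σ-fields. For every $c$, the strong mixing coefficient between $\bigvee_{i\le c}\mathcal G_i$ and $\bigvee_{i>c}\mathcal G_i$ is at most $\alpha$. The integer $R\ge1$ satisfies $k^{-R}\le\alpha$. The use of disjoint occurrences is in the spirit of Hoffmann-Jørgensen (1974).

**Lemma 2** *For each interval $I\subset\{1,\dots,k\}$ let $E_I\in\bigvee_{i\in I}\mathcal G_i$, and suppose $\sum_I\mathbb P(E_I)\le1/k$. The probability that $E_I$ occurs for $R$ pairwise disjoint intervals is at most $3k^2\alpha$.*

**Proof.** Let $q_j$ be the probability of $j$ disjoint occurrences. Summing over the leftmost interval gives $q_j\le q_{j-1}/k+k^2\alpha$. Hence $q_R\le k^{-R}+2k^2\alpha$. □

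**Lemma 3** *Let $B_i$ be $\mathcal G_i$-measurable subsets of $\{1,\dots,L\}$ with $|B_i|\le M$ and $\mathbb P(\ell\in B_i)\le k^{-2}$, where $M>0$. Fix an integer $j\ge0$. With probability at least $1-3k^2\alpha$, the number of $\ell$ that belong to at least $R^22^j$ of the sets $B_i$ is at most $RkM(k^8\alpha)^j$.*

**Proof.** Put $M_j=kM(k^8\alpha)^j$. Let $B_I^j$ be the set of $\ell$ that belong to at least $R2^j$ of the $B_i$ with $i\in I$. Lemma 2, applied to singletons, gives $\mathbb P(\ell\in B_I^j)\le3k^2\alpha$.

Let $p_j=\mathbb P(|B^j_{[1,k]}|>M_j)$, so that $p_0=0$. Cutting at the $R2^j$-th occurrence shows that
$$B^{j+1}_{[1,k]}\subset\bigcup_{c<k}\big(B^j_{[1,c]}\cap B^j_{[c+1,k]}\big).$$
Replace each $B^j_I$ on the right by the empty set if its size exceeds $M_j$. This changes nothing when $|B^j_{[1,k]}|\le M_j$. By Lemma 1, the modified union has expected size at most $k(3k^2+8)\alpha M_j\le k^4\alpha M_j$. Markov's inequality gives $p_{j+1}\le p_j+k^{-4}$. The sets are empty for $j>k$, so $p_j\le k^{-3}$ for every $j$.

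We now improve this failure probability. Call $I$ heavy if $|B_I^j|>M_j$. The probabilities of these events sum to at most $1/k$. By Lemma 2, with probability at least $1-3k^2\alpha$ there are no $R$ disjoint heavy intervals.

In that case, scan from the left and cut whenever the current interval first becomes heavy. This partitions $[1,k]$ into at most $R$ intervals that are not heavy and at most $R-1$ points. An index outside the sets $B^j_I$ of these intervals occurs at most $R(R2^j-1)+R-1<R^22^j$ times. Those sets contain at most $RM_j$ indices in total. □

For $0\le u<1$ and $0\le\xi\le\nu\le2$, define the continuous function
$$\Phi_u(\nu,\xi)=\min_{0\le d\le\nu-\xi}\big\{(u+\xi+d)^2-(u+2d)^2\big\}.$$

**Proposition 1** *Let $a\ge1$, $0\le u<1$ and $0<\bar\nu/2<s<\bar\nu\le1$. For each $n$, let $Y_1,\dots,Y_{n'}$ be centred random vectors in $[-1,1]^L$ with $n'=n^{\bar\nu+o(1)}$ and $\alpha(j)\le A(n^uj)^{-a}$. If $L\le Q^{\kappa+o(1)}$ and $\kappa<\Phi_u(\bar\nu,s)$, then*
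$$\mathbb P\big(\|Y_1+\dots+Y_{n'}\|>n^s\big)\to0.$$

**Proof.** Write $\Phi=\Phi_u$. Fix a large integer $J$, and define $\eta$ by $k=\lceil (n')^{1/J}\rceil=n^\eta$. Then $\eta\to\bar\nu/J$. Pad the sequence with zeros to length $k^J$, and partition it into consecutive blocks of length $k^i$ at each level $i=0,\dots,J$. For a block $I$, let $S_I$ be its sum and put $D_I(x)=\{\ell:|S_{I,\ell}|>x\}$. This set is empty when $x\ge|I|$.

Fix an integer $R$ with $k^{-R}\le An^{-3a}$ for large $n$. Set
$$\Lambda=2(1+\lg k),\qquad e_i=72\eta+18i\eta^2,\qquad b_0=0,\qquad b_{i+1}=4R^4\Lambda^3b_i+6A\Lambda k^3.$$
For large $n$ we have $b_i\le k^4$ for all $i\le J$. We claim that, for every block $I$ of level $i$ and every $x=n^\xi\in[1,k^i]$,
$$\mathbb P\big(|D_I(x)|>LQ^{-\Phi(i\eta,\xi)+e_i}\big)\le b_ik^i/x^2.\tag{1}$$
At level 0 the set is empty. Assume (1) at level $i$, put $\nu=i\eta$, and let $I$ have level $i+1$.

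• **Small $x$.** Suppose $x\le k^{i/2+5}$. The choice $d=\nu+\eta-\xi$ gives
$$\Phi(\nu+\eta,\xi)\le(2\xi-\nu-\eta)\big(2u+3(\nu+\eta)-2\xi\big)\le9\eta\cdot8.$$
The event in (1) is then impossible, because $|D_I(x)|\le L$.

• **Decomposition for larger $x$.** Suppose $x>k^{i/2+5}$. Split the $k$ children of $I$ into an odd and an even family. Each family, padded to $k$ members, fits Lemmas 2 and 3 with $\alpha=An^{-a(u+\nu)}$.

For each integer $0\le q\le\lg k$ put $y_q=x/(2^q\Lambda)$, so that $y_q\ge k^{i/2+3}$. For a given family, let $F_q$ be the set of $\ell$ that lie in $D_{I'}(y_q)$ for at least $2^q$ of its members $I'$.

If $\ell$ lies in no $F_q$, order the numbers $|S_{I',\ell}|$ decreasingly and group them dyadically. Their sum over the family is at most $\sum_q2^qy_q\le x/2$. Hence $D_I(x)$ is covered by the sets $F_q$ of the two families, and there are at most $\Lambda$ such sets.

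• **Size of $F_q$.** We may assume $y_q=n^{\xi'}<k^i$, since otherwise $F_q$ is empty. Put $M=LQ^{-\Phi(\nu,\xi')+e_i}$, and call $I'$ exceptional if $|D_{I'}(y_q)|>M$. By (1), this has probability at most $b_ik^i/y_q^2\le k^{-2}$.

Since $a\ge1$, the covariance inequality for bounded variables gives $\operatorname{Var}S_{I',\ell}\le Ck^i\log n$. By Chebyshev's inequality, $\mathbb P(\ell\in D_{I'}(y_q))\le k^{-2}$.

Suppose first that $2^q<2R^2$. Outside an event of probability at most $4R^4\Lambda^2b_ik^{i+1}/x^2$, no child is exceptional, and then $|F_q|\le kM$.

Suppose next that $2^q\ge2R^2$. By Lemma 2, outside an event of probability at most $3k^2\alpha$, fewer than $R$ members of the family are exceptional. Replace $D_{I'}(y_q)$ by the empty set for exceptional $I'$. Every $\ell\in F_q$ still occurs at least $2^{q-1}\ge R^22^j$ times, where $j=\lfloor q-1-2\lg R\rfloor$. By Lemma 3, $|F_q|\le RkM(k^8\alpha)^j$ outside an event of total probability at most
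$$6k^2\alpha\le6Ak^{2-i}\le6Ak^3\,k^{i+1}/x^2.$$

Put $\zeta=q/\lg n\in[0,\eta]$. In both cases the bound obtained implies
$$|F_q|\le MQ^{-2(u+\nu)\zeta+16\eta^2+o(1)},\tag{2}$$
with $o(1)$ uniform in $I$, $x$ and $q$. The failure probabilities over all the sets $F_q$ sum to at most $b_{i+1}k^{i+1}/x^2$.

• **Comparison of exponents.** A minimizer $d$ for $\Phi(\nu,\xi')$ is admissible for $\Phi(\nu+\eta,\xi'+\zeta)$, and it satisfies $\xi'+d\le\nu$. Since $\xi=\xi'+\zeta+o(1)$, uniform continuity gives
$$\Phi(\nu+\eta,\xi)\le\Phi(\nu,\xi')+2(u+\nu)\zeta+\eta^2+o(1).$$
Together with (2), this bounds $|D_I(x)|$ by $LQ^{-\Phi(\nu+\eta,\xi)+e_i+17\eta^2+o(1)}$. Thus (1) holds at level $i+1$.

• **Conclusion.** Take $i=J$ and $x=n^s$, and note that $e_J\le108\eta$. If $J$ is large enough, then $LQ^{-\Phi(J\eta,s)+e_J}<1$ for large $n$. So $D_I(n^s)$ is empty except with probability at most $k^{J+4}n^{-2s}$. This tends to zero for large $J$, because $2s>\bar\nu$. □

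The expression minimized in $\Phi_0$ is concave in $d$, so
$$\Phi_0(1,s)=\min\{s^2,\ 1-4(1-s)^2\}.$$
For $0<\beta<1/2$, the inequality $\kappa<\Phi_0(1,1-\beta)$ is therefore equivalent to $\beta<\gamma(\kappa)$. Hence uniformly bounded vectors with $Q^{\kappa+o(1)}$ coordinates, $0<\kappa<1$, and the mixing rate in (A1) satisfy
$$\Big\|\frac1n\sum_{i=1}^n(Y_i-\mathbb EY_i)\Big\|=o_{\mathbb P}(n^{-\beta})\qquad\text{for every }\beta<\gamma(\kappa).\tag{3}$$

### 3.2 An Extremal Sequence

The example consists of fair signs that acquire a small bias on rare hidden intervals. We control its maximal correlation, because that coefficient does not grow when independent copies are joined.

**Proposition 2** *Let $0<u<v\le1$ and $\kappa'>v^2-u^2$. Put $m=\lceil n^u\rceil$, $\mu=m^{-1/2}$ and $n_v=\lfloor n^v\rfloor$. For large $n$ there are a strictly stationary sequence of signs $(Z_i)$ and an event $\mathcal E$ such that:*

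*(i) $\mathbb P(\mathcal E)\ge Q^{-\kappa'}$ and $0\le\mathbb EZ_0\le\mu/2$;*

*(ii) given $\mathcal E$, the signs $Z_1,\dots,Z_{n_v}$ are i.i.d. with mean $\mu$, and $(Z_i)_{i>n_v}$ has its unconditional law;*

*(iii) $\rho(j)\le Aj^{-a}$ for all $j\ge1$.*

**Proof.** Choose $b>a$ with $(b/a)(v^2-u^2)<\kappa'$. For positive integers $x,w$ define
$$H_x=m^{-1}2^{-(b/2)\{\lg^2(x\vee m)-\lg^2m\}},\qquad\lambda_w=(H_w-H_{w+1})\mathbf 1\{w\ge4m\}.$$
For $w\ge4m$ we have $\lambda_w\asymp H_w(\lg w)/w$, with constants depending only on $b$.

Select each finite interval $I\subset\mathbb Z$ independently with probability $\lambda_{|I|}$. Let $\chi_i$ be the indicator that a selected interval covers $i$. Given the selections, let the $Z_i$ be independent signs with means $\mu\chi_i$. Let $\mathcal E$ be the event that $[1,n_v]$ is selected. Property (ii) is immediate.

• **Proof of (i).** We have $\mathbb P(\mathcal E)=\lambda_{n_v}=Q^{-(b/a)(v^2-u^2)+o(1)}$. Also $H_x\le m^{-1}(x/m)^{-b\lg m}$ for $x\ge m$. The expected number of selected intervals containing 0 is therefore
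$$\sum_{x\ge1}H_{x\vee4m}=o(1).\tag{4}$$
Hence $\mathbb EZ_0=\mu\,\mathbb P(\chi_0=1)\le\mu/2$.

• **Proof of (iii).** Let $f$ and $g$ be bounded functions of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge j}$, each with mean zero and variance one. Put $\bar f=\mathbb E(f\mid\chi)$ and $\bar g=\mathbb E(g\mid\chi)$. Then $\mathbb Efg=\mathbb E\bar f\bar g$. Write $\bar f^I$ for the value of $\bar f$ when $I$ is forced to be selected.

Reveal the selections one at a time, as in the martingale proof of the inequality of Efron & Stein (1981). The increment of $\bar f$ at $I$ has second moment at most the expected variance of $\bar f$ given all other selections. That expected variance equals $\lambda_{|I|}\|\bar f^I-\bar f\|_2^2$. Orthogonality of the increments yields
$$|\mathbb Efg|\le\sum_I\lambda_{|I|}\,\|\bar f^I-\bar f\|_2\,\|\bar g^I-\bar g\|_2.$$
Only the intervals $I=[1-x,\,j+y-1]$ with $x,y\ge1$ contribute. The first norm depends only on $x$ and the second only on $y$. Denote them by $f_x$ and $g_y$, so that
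$$|\mathbb Efg|\le\sum_{x,y\ge1}\lambda_{x+y+j-1}f_xg_y.\tag{5}$$

We show that $\sum_xH_xf_x^2\le C$. If $x<4m$, forcing $I$ biases at most $x$ fair signs of the past. Given $\chi$, the likelihood ratio has second moment at most $(1+\mu^2)^x\le e^4$. Thus $|\bar f^I|\le e^2\mathbb E(f^2\mid\chi)^{1/2}$ and $f_x\le e^2+1$. Moreover $\sum_{x<4m}H_x\le4$.

For $x\ge4m$, write $\bar f=\bar f(\mathcal L,D)$. Here $\mathcal L$ records the selections inside $(-\infty,-1]$, and $D$ is the largest number of nonpositive points in a selected interval containing 0, with $D=0$ if there is none. These two variables are independent. Since $\bar f^I=\bar f(\mathcal L,D\vee x)$, we have $f_x\le1+\|\bar f(\mathcal L,x)\|_2$.

By (4), the event that exactly one selected interval contains 0 gives $\mathbb P(D=x)\ge\frac12\sum_{w\ge x}\lambda_w=H_x/2$. Hence
$$\sum_{x\ge4m}H_x\|\bar f(\mathcal L,x)\|_2^2\le2\,\mathbb E\bar f^2\le2.$$
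With (4), this proves $\sum_xH_xf_x^2\le C$. By symmetry, $\sum_yH_yg_y^2\le C$.

Now let $w=x+y+j-1\ge4m$. Then
$$\lg^2(x\vee m)+\lg^2(y\vee m)\le2\lg^2(w/2)+2.$$
If $x,y\ge m$, this follows from the concavity of $\lg^2$ on $[e,\infty)$. Otherwise the left side is at most $\lg^2(w/4)+\lg^2w$, which equals the right side. It follows that $H_w^2\le4^bw^{-2b}H_xH_y$.

Each $w$ arises from at most $w$ pairs $(x,y)$. The Cauchy–Schwarz inequality in (5) gives
$$\rho(j)^2\le C\sum_{x,y}\frac{\lambda_{x+y+j-1}^2}{H_xH_y}\le C\sum_{w\ge j\vee m}\frac{\lg^2w}{w^{1+2b}}\le C(j\vee m)^{-2b}\lg^2(j\vee m).$$
Since $b>a$ and $m\to\infty$, (iii) follows. □

**The associated longitudinal model.** Take $L$ independent copies $(Z_{i\ell})_i$ of this sequence, and set
$$X_i(t)\equiv\sum_{\ell=1}^L2^{-\ell}Z_{i\ell}.\tag{6}$$
Let the times be uniform on $[0,1]$. Let the errors be independent of the times and uniform on $(-2^{-L},2^{-L})$.

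The possible values of $X_i$ are $2^{1-L}$ apart, so $Z_{i\ell}=\varphi_\ell(U_{ir})$ for a step function $\varphi_\ell$ with values $\pm1$. Let $\psi_\ell$ be $\varphi_\ell$ applied to the first response. Then (A1)–(A3) hold, and
$$W_{i\ell}=\omega_iZ_{i\ell},\qquad\theta_{n,\ell}=\mathbb EZ_{0\ell}.$$
Here the $\omega_i$ are i.i.d. and independent of $X$, and $\mathbb E\omega_i=1$ for large $n$. The curves are constant in $t$, so there is no smoothing bias.

### 3.3 Uniform Consistency of Kernel Averages

**Theorem 1** *(i) Under (A1)–(A5), $\|\hat\Theta_n-\theta_n\|=o_{\mathbb P}(n^{-\beta})$ for every $\beta<\min\{\tau/2,\gamma(\kappa)\}$.*

*(ii) Let $K,N,h,L$ be as in (A3)–(A5), and let $\gamma(\kappa)<\beta<\tau/2$. There are laws and functions satisfying (A1)–(A3) for which*
$$\mathbb P\big(\|\hat\Theta_n-\theta_n\|>n^{-\beta}\big)\to1.$$

**Proof.** Let $N_i^*$ count the visits of subject $i$ within distance $h$ of $t_1$ or $t_2$. It is binomial with mean at most $CNh$, and
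$$\|W_i\|\le\bar W_i:=\frac{\sup|K|\;N_i^*(N_i^*-1)}{N(N-1)h^2}.$$
Expansion in falling factorials gives $\mathbb E\{N_i^*(N_i^*-1)\}^q\le C\sum_{j=2}^{2q}(Nh)^j$. Therefore
$$\mathbb E\bar W_i^q\le Cp^{1-q},\qquad q=1,2,3.\tag{7}$$

Put $Y_i=\mathbb E(W_i\mid X_i)$. Since $\bar W_i$ is independent of $X$, we have $\|Y_i\|\le C$. Given $X$, the vectors $W_i-Y_i$ are independent and centred. Symmetrization, the maximal inequality for Rademacher sums and (7) give
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n(W_i-Y_i)\Big\|\le C\sqrt{\frac{\log(2L)}{np}}=n^{-\tau/2+o(1)}.\tag{8}$$
Part (i) follows from (3) and (8).

For (ii), we choose $0<u<v\le1$ with $v^2-u^2<\kappa$ and $v-u/2>1-\beta$. At least one of the following choices is available.

- *Burst.* If $\beta>1-\sqrt\kappa$, take $v\in(1-\beta,\sqrt\kappa)$ and $u$ small.
- *Drift.* If $\beta>\frac12\sqrt{1-\kappa}$, take $v=1$ and $u\in(\sqrt{1-\kappa},2\beta)$.

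Use model (6) with $v^2-u^2<\kappa'<\kappa$. Given $\mathcal E$, the sum $\sum_{i\le n}(Z_i-\mathbb EZ_0)$ has mean at least $\mu n_v/2=n^{v-u/2+o(1)}$ and variance $O(n\log n)$. Since $v-u/2>1-\beta>1/2$, it exceeds $2n^{1-\beta}$ with conditional probability at least $1/2$.

The $L$ copies are independent and $L\,\mathbb P(\mathcal E)\to\infty$. So, with probability tending to one, some copy has such a sum. In this model $Y_{i\ell}=Z_{i\ell}$, and (8) completes the proof. □

### 3.4 Joint Asymptotic Normality of Kernel Averages

Let $\tau<1$, so that $p=N(N-1)h^2$ for large $n$. Put
$$V=\sqrt{nN(N-1)h^2}\,(\hat\Theta_n-\theta_n),\qquad\Sigma=\operatorname{Cov}V,\qquad G\sim\mathcal N(0,\Sigma).$$
Let $\Delta_n$ be the supremum of $|\mathbb P(V\in B)-\mathbb P(G\in B)|$ over all rectangles $B\subset\mathbb R^L$ with sides parallel to the axes. Define
$$\kappa^*(\tau)=\begin{cases}(1-\tau/2)^2,&0<\tau\le4/5,\\ 1-\tau^2,&4/5\le\tau<1.\end{cases}$$
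This is the solution of $\gamma(\kappa)=\tau/2$.

**Theorem 2** *Let $0<\tau<1$.*

*(i) Assume (A1)–(A5) and $\liminf_n\min_\ell\Sigma_{\ell\ell}>0$. If $\kappa<\min\{\kappa^*(\tau),1/2\}$, then $\Delta_n\to0$.*

*(ii) Let $K,N,h,L$ be as in (A3)–(A5), with $\kappa>\kappa^*(\tau)$. There are laws and functions satisfying (A1)–(A3) and the same variance condition for which $\Delta_n\to1$.*

*For $2-\sqrt2\le\tau<1$ we have $\kappa^*(\tau)\le1/2$, so $\kappa^*(\tau)$ is the exact threshold.*

**Proof.**

• **Proof of (i).** After adding the functions $-\psi_\ell$, it suffices to treat the sets $\{z:z\le y\}$. Write $V=V'+V''$, where
$$V'=\sqrt{p/n}\sum_i(W_i-Y_i),\qquad V''=\sqrt{p/n}\sum_i(Y_i-\mathbb EY_i).$$
Since $\gamma(\kappa)>\tau/2$, (3) shows that $\|V''\|$ is polynomially small in probability.

Consider $\Sigma_X=\operatorname{Cov}(V'\mid X)=n^{-1}\sum_ip\operatorname{Cov}(W_i\mid X_i)$. By (7), it is an average of uniformly bounded functions of the $X_i$. It has $Q^{2\kappa+o(1)}$ entries and $2\kappa<1$, so (3) applies to it as well. Moreover $\Sigma=\mathbb E\Sigma_X+\operatorname{Cov}V''$, and $\|\operatorname{Cov}V''\|\le Cp\log n=n^{\tau-1+o(1)}$. Hence, for some $c>0$, the event
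$$\|V''\|+\|\Sigma_X-\Sigma\|\le n^{-c}\tag{9}$$
has probability tending to one. This event depends only on $X$.

Put $\delta=\log^{-2}n$. We use two tools from Chernozhukov et al. (2017). First, their smooth maximum provides, for each $y$, a function $F$ with $\mathbf 1\{z\le y\}\le F(z)\le\mathbf 1\{z\le y+\delta\}$. The absolute values of its second and third partial derivatives sum to at most $C\delta^{-3}\log^2(2L)\le C\log^{10}n$. Second, Nazarov's inequality (their Lemma A.1) gives
$$\sup_y\{\mathbb P(G\le y+\delta)-\mathbb P(G\le y)\}\le C\delta\sqrt{\log(2L)}=o(1).\tag{10}$$

Given $X$, replace the independent summands of $V'$ one at a time by Gaussian vectors with the same conditional covariances. By (7), the third moments of the norms of the summands add up to at most $C(np)^{-1/2}$. Those of the Gaussian vectors add up to at most $Cn^{-1/2}\log^3n$. Taylor's formula, followed by Gaussian interpolation from $\Sigma_X$ to $\Sigma$, gives
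$$|\mathbb E\{F(V')\mid X\}-\mathbb EF(G)|\le C\log^{10}n\,\big\{(np)^{-1/2}+n^{-1/2}\log^3n+\|\Sigma_X-\Sigma\|\big\}.$$
On (9) we obtain, uniformly in $y$,
$$\mathbb P(G\le y-2\delta)-o(1)\le\mathbb P(V\le y\mid X)\le\mathbb P(G\le y+2\delta)+o(1).$$
Now apply (10) and integrate over $X$.

• **Proof of (ii).** Choose $\gamma(\kappa)<\beta<\tau/2$ and take the model of Theorem 1(ii). We have
$$1=(\mathbb E\omega_1)^2\le\mathbb P(\omega_1\ne0)\,\mathbb E\omega_1^2\le Cp\,\mathbb E\omega_1^2.$$
Thus $\Sigma_{\ell\ell}\ge p\operatorname{Var}\omega_1\ge1/C-p$, and the variance condition holds. Also $\Sigma_{\ell\ell}\le C+Cp\log n$, so $\|G\|=O_{\mathbb P}(\log n)$. By Theorem 1(ii), $\|V\|\ge n^{\tau/2-\beta+o(1)}$ with probability tending to one. The cube $[-\log^2n,\log^2n]^L$ therefore gives $\Delta_n\to1$. □

**Remark.** For a kernel of order $d\ge2$, the usual bandwidth satisfies $nN^2h^{2d+2}\asymp1$. This gives $\tau\ge2/3>2-\sqrt2$, so the threshold is exact for all such designs with $\tau<1$. Theorem 2 does not decide the case $\kappa=\kappa^*(\tau)$, nor the range $1/2\le\kappa\le\kappa^*(\tau)$ when $\tau<2-\sqrt2$.

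### 3.5 A Lower Bound for All Estimators

**Theorem 3** *(i) Let $K,N,h,L$ be as in (A3)–(A5), and let the $\psi_\ell$ be those of model (6). For every $\beta>\frac12\sqrt{1-\kappa}$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\Theta}\ \sup_{\mathbb P}\ \mathbb P\big(\|\tilde\Theta-\theta_n\|>n^{-\beta}\big)\ge\tfrac12.$$
*The infimum is over all estimators, and the supremum is over all laws satisfying (A1) and (A2).*

*(ii) Assume (A1)–(A5) with $\tau=1$, and let $0<2\beta<u<\sqrt{1-\kappa}$. Divide the subjects into consecutive blocks of size $m=\lceil n^u\rceil$. Let $\tilde\Theta$ be the coordinatewise median of the averages of $W_i$ over the complete odd-numbered blocks. Then $\mathbb P(\|\tilde\Theta-\theta_n\|>n^{-\beta})\to0$.*

**Proof.**

• **Proof of (i).** We use Le Cam's comparison of one law with a mixture. Let $\mathbb P_0$ be model (6) with $v=1$, $\sqrt{1-\kappa}<u<\min\{2\beta,1\}$ and $1-u^2<\kappa'<\kappa$. Obtain $\mathbb P_\ell$ by replacing the $\ell$-th sequence with i.i.d. signs of mean $\mu$. All these laws satisfy (A1) and (A2), and
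$$\|\theta_n(\mathbb P_\ell)-\theta_n(\mathbb P_0)\|\ge\mu/2>2n^{-\beta}.$$

Let $R_\ell$ be the likelihood ratio of $\mathbb P_\ell$ to $\mathbb P_0$ for the signs of subjects $1,\dots,n$. By Proposition 2(ii), $R_\ell\le1/\mathbb P(\mathcal E)$. Under $\mathbb P_0$ the $R_\ell$ are independent with mean one, so
$$\mathbb E_0\Big(\frac1L\sum_\ell R_\ell-1\Big)^2\le\frac1{L\,\mathbb P(\mathcal E)}\to0.$$
The data arise from the signs by the same randomization under every law. Hence the laws of the data under $\mathbb P_0$ and $L^{-1}\sum_\ell\mathbb P_\ell$ are at total variation distance $o(1)$.

For $B=\{\|\tilde\Theta-\theta_n(\mathbb P_0)\|\le n^{-\beta}\}$ we conclude that $\mathbb P_0(B^c)+\max_\ell\mathbb P_\ell(B)\ge1-o(1)$. On $B$, the error under each $\mathbb P_\ell$ exceeds $n^{-\beta}$. This proves (i).

• **Proof of (ii).** By (7) and (A1), each coordinate of a block average has variance at most $C(p^{-1}+\log n)/m=n^{-u+o(1)}$. Its error therefore exceeds $n^{-\beta}$ with probability at most $1/4$.

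The centred indicators of these events form $n^{1-u+o(1)}$ vectors with $\alpha(j)\le A(n^uj)^{-a}$. As $s\uparrow1-u$, we have $\Phi_u(1-u,s)\to1-u^2>\kappa$. Proposition 1 thus applies with some $s<1-u$. With probability tending to one, in every coordinate at most a fraction $1/4+o(1)$ of the blocks have error above $n^{-\beta}$. Every median then has error at most $n^{-\beta}$. □

**Remark.** In dense designs the minimax exponent is therefore $\frac12\sqrt{1-\kappa}$. By Theorem 1, the weighted averages attain it exactly when $\kappa\le9/25$, and lose a power of $n$ otherwise. For $4/5\le\tau<1$, the threshold of Theorem 2 limits every method: when $\kappa>1-\tau^2$, every estimator has a worst-case error larger than $(nN(N-1)h^2)^{-1/2}$ by a power of $n$.
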